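# Estimation and Inference in a Single Run with Discontinuous, Possibly Misspecified Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When over-identified moments are discontinuous in the parameters and the model is misspecified, GMM can converge at only the cube-root rate and the standard bootstrap fails. This paper shows that one run of a resampled, derivative-free Newton iteration gives a faster estimator of the same pseudo-true value, together with valid confidence intervals. The data are iid, the dimension is fixed, and the moments are bounded and Lipschitz in mean. Their expectation has a known smoothness $s\ge3$. The population objective need not be convex, but has a unique interior minimum with non-singular Hessian.

If $\delta$ measures the misspecification, the average of the draws has error of order $n^{-1/2}+\delta n^{-(s-1)/(2s-1)}$, from any starting value and uniformly in $\delta$. With slight undersmoothing and a non-degenerate variance, quantiles of the draws give intervals with exact asymptotic coverage, also uniformly in $\delta$. In non-degenerate instrumental quantile regressions this rate is minimax optimal at every $\delta$, whereas GMM loses the root-$n$ rate once $\delta\gg n^{-1/4}$. For simulated moments with analytic conditional expectations, $(\log n)^4$ simulations per observation recover the root-$n$ limit obtained with exact moments.

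## 1 Introduction

Structural models are often estimated by matching more moments than there are parameters. Three difficulties then tend to occur together. Quantiles and simulated discrete choices make the sample moments discontinuous. The objective has local minima. And the moments cannot all be matched, so the target is a pseudo-true value.

The first and third difficulties interact. Hong and Li (2024) show that a misspecified GMM estimator with non-smooth moments converges at rate $n^{-1/3}$, and that the standard bootstrap is inconsistent. They propose a modified bootstrap that is consistent with or without misspecification. Their intervals are built around the GMM estimator and inherit its rate.

Forneron (2022), building on Forneron and Ng (2020), obtains estimates and bootstrap intervals from a single run of a Newton iteration on resampled batches. That theory requires smooth, strongly convex objectives, and general non-convex problems are left open. Its gain is computational, since the run reproduces the usual estimator and its distribution.

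This paper shows that such a run can handle all three difficulties, and that it can be more accurate than the exact minimizer of the sample objective. The algorithm uses only values of the moments. Let $\delta$ be the size of the population misfit, which may be zero, fixed, or drift with $n$. For bounded moments that are Lipschitz in mean, with an $s$-smooth expectation, $s\geq3$, and a well-identified interior pseudo-true value, there are three main results.

1. The average of the draws has error $O_p(n^{-1/2}+\delta n^{-(s-1)/(2s-1)})$, uniformly in $\delta$. The tuning depends on $s$ but not on $\delta$. At $\delta=0$ it has the influence function of GMM, so robustness costs nothing to first order.
2. With undersmoothing and a non-degenerate variance, one rescaling of the draws gives valid intervals at every $\delta$, although the rate of convergence is unknown.
3. In non-degenerate instrumental quantile regressions no estimator has a better rate. GMM is strictly slower whenever $\delta\gg n^{-1/4}$.

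**Table 1: Order of the error in instrumental quantile regression, $s=3$**

| Misfit | GMM | Single run (optimal rate) |
|---|---|---|
| $\delta=0$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-1/4}\ll\delta\le n^{-1/10}$ | at least $(\delta^2/n)^{1/3}$ | $n^{-1/2}$ |
| $n^{-1/10}\le\delta\to0$ | at least $(\delta^2/n)^{1/3}$ | $\delta n^{-2/5}$ |
| $\delta>0$ fixed | $n^{-1/3}$ | $n^{-2/5}$ |

When the population moments are analytic, the run is within a factor $(\log n)^{3/2}$ of the root-$n$ rate at every $\delta$.

**Outline of the paper.** Section 2 describes the setting. Section 3 presents the algorithm and related methods. Section 4 gives the general theory. Section 5 has three examples, including the lower bounds. Proofs are in Appendices A–C.

## 2 Setting and Overview of Moment-Based Estimation

The observations $z_1,\dots,z_n$ are iid with distribution $F$. The parameter space $\Theta\subset\mathbb R^d$ is compact and convex. Moments $g(z,\theta)\in\mathbb R^k$ can be evaluated on the set $\Theta^+$ of points within distance one of $\Theta$. For a known function $\Phi$, the target is
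$$
\theta^\dagger=\operatorname*{argmin}_{\theta\in\Theta}Q(\theta),\qquad Q(\theta)=\Phi(g(\theta)),\qquad g(\theta)=\mathbb E\,g(z,\theta).
$$

This form covers several estimation problems:

- $\Phi(g)=g'Wg/2$ gives GMM and simulated moments with a fixed weighting matrix.
- Stacking moments $g_1$ with the entries of a matrix $\Omega$, and setting $\Phi=g_1'\Omega^{-1}g_1/2$, gives estimated and continuously updated weights.
- $k=1$ and $\Phi(g)=g$ give M-estimation.

Write $J(\theta)=\partial g(\theta)/\partial\theta'$, $\lambda(\theta)=\nabla\Phi(g(\theta))$ and $W(\theta)=\nabla^2\Phi(g(\theta))$. The gradient and Hessian of $Q$ are
$$
G(\theta)=J(\theta)'\lambda(\theta),\qquad H(\theta)=J(\theta)'W(\theta)J(\theta)+\big[\lambda(\theta)'\partial_i\partial_jg(\theta)\big]_{i,j}.
$$
Without an argument, $J,\lambda,W,H$ are evaluated at $\theta^\dagger$. The misfit is
$$
\delta=\|\lambda\|.
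$$
In GMM, $\lambda=Wg(\theta^\dagger)$, so $\delta=0$ means correct specification.

The usual estimator minimizes $\Phi(g_n(\theta))$, where $g_n$ is the sample average. Under standard conditions it is root-$n$ consistent when $\delta=0$, even if $g(z,\cdot)$ jumps (McFadden, 1989; Pakes and Pollard, 1989). It is also root-$n$ consistent when $\delta>0$ and $g(z,\cdot)$ is smooth (Hall and Inoue, 2003).

The remaining case is harder because the first-order condition $J'\lambda=0$ then depends on $J$ in an essential way. When the moments jump, estimating $J$ is like estimating a density at a point.

## 3 Algorithm and Intuition

For a step $h>0$ and an integer $L\ge1$, define the central difference
$$
D_ju(\theta)=\sum_{l=1}^L\pi_l\,\frac{u(\theta+lhe_j)-u(\theta-lhe_j)}{h},\qquad \pi_l=\frac{(-1)^{l+1}(L!)^2}{l\,(L-l)!\,(L+l)!}.
$$
It is exact for polynomials of degree at most $2L$, and $|\pi_l|\le1/l$. The case $L=1$ is the ordinary two-point difference. Write $Du=(D_1u,\dots,D_du)$.

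Let $g^{(b)}$ be the average of $g(z,\cdot)$ over the batch drawn at iteration $b$. Define
$$
Q^{(b)}=\Phi(g^{(b)}),\qquad G^{(b)}=(Dg^{(b)})'\nabla\Phi(g^{(b)}),
$$
$$
H^{(b)}=(Dg^{(b)})'\nabla^2\Phi(g^{(b)})Dg^{(b)}+\big[\nabla\Phi(g^{(b)})'D_iD_jg^{(b)}\big]_{i,j}.
$$
The differences are applied to the moments, and the moments inside $\nabla\Phi$ are left unsmoothed. As a result, the differencing bias at $\theta^\dagger$ is multiplied by $\delta$.

**Algorithm 1: Resampled Finite-Difference Newton (rFD)**

1. **Inputs:** any $\theta_0\in\Theta$, a fixed learning rate $\gamma\in(0,1]$, a batch size $m$, the pair $(h,L)$, an even burn-in length $B_0$, and a number of draws $B$.
2. **Iterations.** For $b=0,\dots,B_0+B-1$:
   - Draw $m$ observations with replacement.
   - If $b<B_0/2$, draw $\vartheta_b$ uniformly on $\Theta$. Replace $\theta_b$ by $\vartheta_b$ if $Q^{(b)}(\vartheta_b)<Q^{(b)}(\theta_b)$.
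   - If $b<B_0$, set $P_b=[H^{(b)}(\theta_b)]^{-1}$. Otherwise keep $P_b=P_{b-1}$.
   - Let $\theta_{b+1}$ be the projection on $\Theta$ of $\theta_b-\gamma P_bG^{(b)}(\theta_b)$. If this is undefined, set $\theta_{b+1}=\theta_b$.
3. **Estimation.** Retain the draws $B_0\le b<B_0+B$. Let $\bar\theta$ be their average. For a scalar function of interest $f$, let $\bar f$ be the average of $f(\theta_b)$.
4. **Inference.** With $\phi=\gamma/(2-\gamma)$, set
$$
\tilde f_b=\bar f+\sqrt{\frac{m}{n\phi}}\,\big(f(\theta_b)-\bar f\big).
$$
The standard error $\mathrm{se}$ is the standard deviation of the $\tilde f_b$. The interval $\mathrm{CI}$ runs from their $\alpha/2$ quantile to their $1-\alpha/2$ quantile.

Each retained draw costs $2Ld+1$ evaluations of the batch moments. The draws are governed by the mean-zero influence function
$$
\psi(z)=-H^{-1}\Big\{J'W\big[g(z,\theta^\dagger)-g(\theta^\dagger)\big]+\big[Dg(z,\theta^\dagger)-Dg(\theta^\dagger)\big]'\lambda\Big\}. \tag{1}
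$$

**A pen and pencil example.** Suppose a common median is fitted to two equally likely groups $u=\pm1$, using $g(z,\theta)=(1,u)'(1\{y\le\theta\}-1/2)$, $W=I$ and $\Theta=[-1,1]$. In truth $y=\mu u+e$, where $e$ has the logistic distribution function $\Lambda$. For small $\mu\ge0$, we have $\theta^\dagger=0$ and $\delta=\Lambda(\mu)-1/2$.

Near zero, the sample objective contains a rough noise term of size $\delta\sqrt{|\theta|/n}$. It matches the curvature $\theta^2$ at $|\theta|=(\delta^2/n)^{1/3}$, which explains the slow rate of GMM. For rFD with $L=1$,
$$
-H\psi(z)=\Lambda'(\mu)\big(1\{y\le0\}-\tfrac12\big)-\delta\,\frac{u\,1\{|y|\le h\}}{2h},
\qquad
H^2\operatorname{var}\psi\approx\frac{\Lambda'(\mu)^2}{4}+\frac{\delta^2\Lambda'(\mu)}{2h}.
$$
Either term can dominate. In both cases the draws have variance close to $\phi\operatorname{var}\psi/m$ and the estimator has variance close to $\operatorname{var}\psi/n$. The same $h$ enters both, so their ratio is known.

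### 3.1 Comparison with other methods

The averaging, the factor $\phi$ and the autoregressive coupling come from Forneron (2022). Forneron (2023) pairs unsmoothed moments with a smoothed Jacobian, and adds a global search step, in order to compute the usual GMM estimator. Both devices are borrowed here. Under misspecification, the curvature of the moments must enter $P_b$, and the noise in the Jacobian must be resampled jointly with the moments.

Smoothing is known to improve on the cube-root rate of Kim and Pollard (1990) in M-estimation. See Horowitz (1992, 1993) for maximum score and its optimal rate, and Jun, Pinkse and Wan (2015) for Laplace-type estimators. Higher-order differences in stochastic approximation go back to Fabian (1967). L'Ecuyer and Perron (1994) study differences with common random numbers. Hong, Mahajan and Nekipelov (2015) study extremum estimators based on numerical derivatives.

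For correctly specified non-smooth moments, related methods include Chernozhukov and Hong (2003), Kaplan and Sun (2017), Zhu (2018), de Castro et al. (2019), and Frazier, Oka and Zhu (2019).

The closest result under misspecification is Hong and Li (2024). The present paper asks for more smoothness of the population moments than cube-root theory needs. It obtains a faster rate, its optimal dependence on $\delta$, and Gaussian inference that is uniform in $\delta$, from an algorithm that is proved to converge.

## 4 Statistical Properties of rFD

The distribution $F$ and the moment function may change with $n$. The dimensions, $\Theta$, $\gamma$ and the constants $K,s,\eta$ below are fixed. Results hold along every such sequence, and hence uniformly. Probabilities refer to both the data and the algorithm.

The letters $C$ and $c$ denote positive constants that depend only on the fixed quantities. The notation $x\lesssim y$ means $x\le C(\log n)^Cy$. The symbol $\varepsilon_n$ stands for $n^{-c}$, where $c$ may change between occurrences.

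### 4.1 Convergence of the Resampled Optimizer

Call a function *$s$-smooth* if its derivatives up to order $\lceil s\rceil-1$ are bounded by $K$, and those of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $K$. Suprema are assumed measurable.

**Assumption 1.** *For some $\chi\in[0,1]$, which may depend on $n$:*

i. *For all $\theta,\tilde\theta\in\Theta^+$ and $t>0$, $\|g(z,\theta)\|\le K$ and*
$$
\mathbb E\sup_{\|\vartheta-\theta\|\le t}\|g(z,\vartheta)-g(z,\theta)\|\le Kt,
$$
$$
\operatorname{tr}\operatorname{var}[g(z,\theta)-g(z,\tilde\theta)]\le K\big(\|\theta-\tilde\theta\|^2+\chi\|\theta-\tilde\theta\|\big).
$$

ii. *$g(\cdot)$ is $3$-smooth on $\Theta^+$. The first three derivatives of $\Phi$ are bounded by $K$ within distance $1/K$ of $g(\Theta)$.*

iii. *$\Theta$ contains the ball of radius $1/K$ around $\theta^\dagger$, and $Q(\theta)-Q(\theta^\dagger)\ge\|\theta-\theta^\dagger\|^2/K$ on $\Theta$.*

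Condition i allows jumps. Its last bound follows from the first two with $\chi=1$ and a larger $K$. Uniformly Lipschitz moments have $\chi=0$. For a fixed $F$, condition iii says that the minimizer is unique and interior with a non-singular Hessian. Other local minima are allowed.

**Assumption 2.** *One of the following holds.*

(a) *$g(\cdot)$ is $s$-smooth for some $s\ge3$, $L$ is fixed with $2L\ge\lceil s\rceil-1$, and $h\le n^{-1/(2s-1)}$. Set $\beta=h^{s-1}$.*

(b) *$g(\cdot)$ is analytic, in the sense that its derivatives of every order $j$ are bounded by $K^{j+1}j!$ on $\Theta^+$. Also $L=\lceil\log n\rceil$ and $h=L^{-2}$. Set $\beta=1/n$.*

*In addition, for some $\eta>0$,*
$$
n^\eta\max\{h^{-3},\sqrt{n/h}\}\le m\le n,\qquad mB\ge n^{1+\eta},\qquad B_0\ge\tfrac2\gamma\log n,\qquad B_0+B\le n^{1/\eta}.
$$

None of these choices involves $\delta$ or $\chi$. For $s=3$ and $h=n^{-1/5}$, batches of size $n^{3/5+\eta}$ suffice. In case (b), any power of $n$ above one half suffices. Define
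$$
\kappa=1+\delta\sqrt{\chi/h},\qquad \rho=\kappa/\sqrt m+\delta\beta.
$$
Let $\bar\psi_b$ and $\bar\psi_{(n)}$ be the averages of $\psi$ over batch $b$ and over the full sample. The coupling process is
$$
\theta^\star_{b+1}-\theta^\dagger=(1-\gamma)(\theta_b^\star-\theta^\dagger)+\gamma\bar\psi_b,\qquad\theta^\star_{B_0}=\theta_{B_0}.
$$

**Proposition 1.** *Under Assumptions 1–2 there is a constant $p_0>0$ such that, for large $n$ and any $\theta_0$, with probability at least $1-n^{-4}-(1-p_0)^{B_0/2}$,*
$$
\|\theta_b-\theta^\dagger\|\lesssim\rho,\qquad\|\theta_b-\theta_b^\star\|\le C\delta\beta+\varepsilon_n\kappa/\sqrt m,\qquad B_0\le b\le B_0+B.
$$

The constant $p_0$ bounds from below the chance that a uniform proposal falls near $\theta^\dagger$. It does not depend on $n$, but it can be exponentially small in $d$.

### 4.2 Large Sample Estimation and Inference

**Theorem 1 (Estimation).** *Under Assumptions 1–2, with probability tending to one,*
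$$
\big\|\bar\theta-\theta^\dagger-\bar\psi_{(n)}\big\|\le C\delta\beta+\varepsilon_n\kappa/\sqrt n .
$$
*Consequently,*
$$
\|\bar\theta-\theta^\dagger\|=
\begin{cases}
O_p\big(n^{-1/2}+\delta\sqrt{\chi/(nh)}+\delta h^{s-1}\big)&\text{in case (a)},\\[2pt]
O_p\big(n^{-1/2}[1+\delta(\log n)^{3/2}]\big)&\text{in case (b)}.
\end{cases}
$$

The theorem does not follow by averaging the coupling bound, which can exceed the sampling error when $m\ll n$. The proof uses the fact that the leading remainder is linear in the batch. Averaging over iterations therefore replaces it by its much smaller full-sample counterpart.

Let $a=\nabla f(\theta^\dagger)$ and $\sigma^2=\operatorname{var}(a'\psi)$.

**Assumption 3.** *$\nabla f$ is bounded by $K$ and $K$-Lipschitz, $\sigma\ge\kappa/(\log n)^K$, and $\sqrt n\,\delta\beta/\sigma\to0$.*

**Theorem 2 (Inference).** *Under Assumptions 1–3,*
$$
\frac{\sqrt n\,(\bar f-f(\theta^\dagger))}{\sigma}\overset d\to\mathcal N(0,1),\qquad\frac{\sqrt n\,\mathrm{se}}{\sigma}\overset p\to1,\qquad\mathbb P\big(f(\theta^\dagger)\in\mathrm{CI}\big)\to1-\alpha .
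$$

Here $\sigma$ may stay bounded or diverge at an unknown rate.

### 4.3 Implications for GMM

**Corollary 1.** *Suppose Assumptions 1–2 hold and $f$ is as in Assumption 3.*

i. *In case (a) with $h=n^{-1/(2s-1)}$, $\|\bar\theta-\theta^\dagger\|=O_p(r_n)$, where*
$$
r_n=n^{-1/2}+\delta\,n^{-(s-1)/(2s-1)}.
$$

ii. *In case (a) with $h=o(n^{-1/(2s-1)})$ and $\sigma\ge c(1+\delta/\sqrt h)$, Theorem 2 applies for every sequence $\delta$.*

iii. *In case (b) with $\sigma\ge c$, Theorem 2 applies for every sequence $\delta$.*

iv. *If $\delta=0$, then $\sqrt n(\bar\theta-\theta^\dagger)=-(J'WJ)^{-1}J'W\sqrt n\,[g_n(\theta^\dagger)-g(\theta^\dagger)]+o_p(1)$.*

In part ii, the length of the interval need exceed $r_n$ only by an arbitrarily slowly growing factor. With the stacked form $\Phi=g_1'\Omega^{-1}g_1/2$ and $\Omega(z,\theta)=g_1(z,\theta)g_1(z,\theta)'$, part iv gives the efficient GMM influence function, because $\nabla^2\Phi=\operatorname{diag}(\Omega^{-1},0)$ at $g_1=0$.

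## 5 Three Examples

### 5.1 Example 1: Instrumental Quantile Regression

Let $z=(y,x,w)$ and $g(z,\theta)=w(1\{y\le x'\theta\}-\tau)$, the moments of Chernozhukov and Hansen (2005). Take $\Phi(g)=\|g\|^2/2$. Any fixed positive definite weighting matrix can be absorbed into $w$.

Fix $s\ge3$. Let $\mathcal F(K)$ be the set of distributions for which $\|x\|,\|w\|\le K$, the conditional density $p(y\mid x,w)$ is $(s-1)$-smooth in $y$, and Assumption 1.iii holds. Nothing forces the moments to vanish.

The target is $f(\theta)=a'\theta$ with $\|a\|=1$. Put
$$
v_0=a'H^{-1}J'w,\qquad v_1=(a'H^{-1}x)(w'\lambda)/\delta.
$$
Call $F$ *non-degenerate* if:

- $p(y\mid x,w)\ge1/K$ whenever $|y-x'\theta^\dagger|\le1/K$;
- $\mathbb Ev_0^2\ge1/K$;
- $\mathbb Ev_1^2\ge1/K$ when $\delta>0$.

For a suitable $K$, the pen and pencil example is non-degenerate for every $\delta$ in an interval $[0,\delta_0]$.

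**Theorem 3 (Optimality).** *Let $F_n\in\mathcal F(K)$ be any sequence, and let $r_n$ be as in Corollary 1.*

i. *With the tuning in Assumption 2(a), Corollary 1.i applies. If the $F_n$ are non-degenerate, the variance condition of Corollary 1.ii also holds.*

ii. *Suppose the $F_n$ are non-degenerate. For large $n$ there is $\tilde F_n\in\mathcal F(2K)$, with misfit within $Cn^{-1/2}$ of $\delta$, such that every estimator $T_n$ satisfies*
$$
\max_{F\in\{F_n,\tilde F_n\}}\mathbb P_F\big(|T_n-a'\theta^\dagger(F)|\ge c\,r_n\big)\ge3/8 .
$$
*Any interval with coverage at least $3/4$ under both distributions has length at least $c\,r_n$ with $F_n$-probability at least $1/4$.*

iii. *Suppose the $F_n$ are non-degenerate and $n^{1/4}\delta\to\infty$. Then every minimizer $\hat\theta_n$ of $\|g_n(\theta)\|$ over $\Theta$ satisfies*
$$
\liminf_n\,\mathbb P\big(\|\hat\theta_n-\theta^\dagger\|\ge c(\delta^2/n)^{1/3}\big)>0.
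$$

The lower bound holds locally at every non-degenerate distribution. At such distributions, locally uniform root-$n$ estimation is possible exactly when $\delta=O(n^{-1/(4s-2)})$. GMM loses that rate beyond $n^{-1/4}$, however smooth the density is.

### 5.2 Example 2: Simulated Method of Moments

Let $o$ be the observed data and $u_1,\dots,u_S$ iid simulation shocks, independent of $o$. Their distributions are fixed. Take $z=(o,u_1,\dots,u_S)$ and
$$
g(z,\theta)=\frac1S\sum_{j=1}^Sq(o,u_j,\theta),\qquad\bar q(o,\theta)=\mathbb E[q(o,u,\theta)\mid o].
$$
If $\bar q$ could be computed exactly, the usual estimator would have the misspecification-robust influence function (Hall and Inoue, 2003)
$$
\psi_\infty(o)=-H^{-1}\big\{J'W[\bar q(o,\theta^\dagger)-g(\theta^\dagger)]+[\partial_\theta\bar q(o,\theta^\dagger)-J]'\lambda\big\}.
$$

**Corollary 2.** *Suppose that $q$ satisfies the first two bounds in Assumption 1.i, that $\bar q(o,\cdot)$ satisfies the analytic bounds of Assumption 2(b) for every $o$, and that Assumption 1.ii–iii holds. Use the tuning in Assumption 2(b). If $S/(\log n)^3\to\infty$, then*
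$$
\sqrt n(\bar\theta-\theta^\dagger)\overset d\to\mathcal N(0,\operatorname{var}\psi_\infty).
$$
*Theorem 2 applies to any fixed $f$ with Lipschitz gradient and $\operatorname{var}(a'\psi_\infty)>0$.*

The conditions on $q$ hold, for instance, for the crude frequency simulator $q=w(y-1\{u\le x'\theta\})$ with Gaussian $u$ and bounded $(y,x,w)$. The simulator does not need to be modified.

### 5.3 Example 3: Non-Convex M-Estimation

Take $\Phi(g)=g$, so that $\delta=1$ and $W=0$. Fix $F$ and maintain Assumptions 1 and 2(a).

If the loss is uniformly Lipschitz and almost surely differentiable at $\theta^\dagger$, then $\chi=0$. By dominated convergence, $\psi\to-H^{-1}\nabla g(z,\theta^\dagger)$ in mean square. If $\sqrt n\,h^{s-1}\to0$ and the limiting variance is positive, Theorems 1–2 give the usual sandwich limit and valid intervals. This provides single-run inference without convexity.

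If the loss jumps, as in maximum score, Corollary 1 gives the rate $n^{-(s-1)/(2s-1)}$ of Horowitz (1992).

## 6 Conclusion

With discontinuous and misspecified moments, exact minimization of the sample objective can discard information. One resampled Newton run estimates the same parameter at a rate that is optimal in instrumental quantile regression. With undersmoothing and a non-degenerate variance, its draws give valid intervals at every degree of misspecification.

The results are asymptotic, and no numerical experiments are reported. They require bounded moments, iid data, a fixed dimension, and a step $h$ chosen with knowledge of the smoothness. Data-driven steps and nearly tied global minima remain to be studied.

## Appendix A: Preliminary Results

Throughout, $n$ is large. Since $\delta\le K$, Assumption 2 implies
$$
\kappa\le Ch^{-1/2},\qquad\beta\le(nh)^{-1/2},\qquad\rho\le C(mh)^{-1/2}\le\varepsilon_nh,\qquad\frac1{m\sqrt h}\le\frac{\varepsilon_n}{\sqrt n},\qquad B\ge n^\eta. \tag{A.1}
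$$
Each of $\kappa^2/m$, $\beta\kappa/\sqrt m$ and $\beta^2$ is therefore at most $\varepsilon_n\kappa/\sqrt n$. Hence
$$
\rho^2+\beta\rho\le\varepsilon_n\kappa/\sqrt n. \tag{A.2}
$$

**Lemma A1 (Differencing error).** *Within distance $1/2$ of $\Theta$, $\|D_jg-\partial_jg\|\le C\beta$. On $\Theta$, $\|D_iD_jg-\partial_i\partial_jg\|\lesssim\beta/h$.*

*Proof.* In case (a), the difference is exact on the Taylor polynomial of degree $\lceil s\rceil-1$. Its error is thus $O(h^{s-1})$ for $g$ and $O(h^{s-2})$ for $\partial_jg$.

In case (b), $D_ju$ is the derivative at the central node of the polynomial interpolating $u$ at $2L+1$ nodes. Its error is at most
$$
\sup|\partial_j^{2L+1}u|\,\frac{(L!)^2h^{2L}}{(2L+1)!}.
$$
For a coordinate of $g$ or of one of its first derivatives, this is at most $CL(K/L)^{2L}\le1/n$.

For the second claim, write $D_iD_jg-\partial_i\partial_jg=D_i(D_jg-\partial_jg)+(D_i-\partial_i)\partial_jg$. ∎

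Let $\nu_b=g^{(b)}-g$ and $\nu_{(n)}=g_n-g$. Below, $(\nu,M)$ denotes either $(\nu_{(n)},n)$ or any $(\nu_b,m)$. Set
$$
\omega_M(r)=\sqrt{(r^2+\chi r)/M}+1/M.
$$

**Lemma A2 (Uniform bounds).** *On an event $\mathcal E$ of probability at least $1-n^{-4}$, for all such pairs and all $\theta,\tilde\theta\in\Theta^+$,*
$$
\|\nu(\theta)\|\lesssim M^{-1/2},\qquad\|\nu(\theta)-\nu(\tilde\theta)\|\lesssim\omega_M(\|\theta-\tilde\theta\|).
$$

*Proof.* Write $\nu=M^{-1}\sum_in_i[g(z_i,\cdot)-g]$, where $n_i$ counts the appearances of observation $i$. The counts are independent of the data, and $\mathbb P(n_i\ge j)\le1/j!$. So all counts in all batches are at most $\log n$, except with probability smaller than any power of $1/n$.

Condition on such counts. Then $\sum_in_i^2\le M\log n$. For a fixed function $u$ with $|u|\le2K$ and any fixed $A$, Bernstein's inequality gives
$$
\Big|M^{-1}\sum_in_i[u(z_i)-\mathbb Eu]\Big|\lesssim\sqrt{\operatorname{var}(u)/M}+1/M
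$$
with probability at least $1-n^{-A}$.

Take a $1/n$-net of $\Theta^+$ with $O(n^d)$ points. Apply the inequality to the coordinates of $g(\cdot,\vartheta)$ and $g(\cdot,\vartheta)-g(\cdot,\tilde\vartheta)$ for net points $\vartheta,\tilde\vartheta$. Apply it also to
$$
u_\vartheta(z)=\sup_{\|\theta-\vartheta\|\le1/n}\|g(z,\theta)-g(z,\vartheta)\|.
$$
There are polynomially many functions and batches, so a union bound applies. This proves the claims on the net.

Finally, $u_\vartheta$ has mean at most $K/n$ and variance at most $2K^2/n$. Moving from any $\theta$ to its nearest net point thus changes $\nu$ by an amount $\lesssim1/M$. Also $\omega_M(r+2/n)\le C\omega_M(r)$. ∎

Define the linear operator
$$
A_\theta\nu=J(\theta)'W(\theta)\nu(\theta)+(D\nu(\theta))'\lambda(\theta).
$$
By (1), $A_{\theta^\dagger}\nu_b=-H\bar\psi_b$ and $A_{\theta^\dagger}\nu_{(n)}=-H\bar\psi_{(n)}$.

**Lemma A3 (Expansion).** *On $\mathcal E$, for all $\theta\in\Theta$, with $\Delta=\theta-\theta^\dagger$ and $r=\|\Delta\|$:*

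(a) $|Q^{(b)}(\theta)-Q(\theta)|+\|H^{(b)}(\theta)-H(\theta)\|\le\varepsilon_n$.

(b) $\|G^{(b)}(\theta)-H\Delta-A_\theta\nu_b\|\le C(r^2+\beta r+\delta\beta)+\varepsilon_n/\sqrt n$.

(c) $\|A_\theta\nu\|\lesssim M^{-1/2}(\kappa+r/\sqrt h)$.

(d) *If $r\le h$, then* $\|A_\theta\nu-A_{\theta^\dagger}\nu\|\lesssim\kappa M^{-1/2}(\sqrt{r/h}+\varepsilon_n)$.

*Proof.* Lemma A2 and $Mh^2\ge1$ give, within distance $1/2$ of $\Theta$,
$$
\|D\nu\|\lesssim\omega_M(h)/h\lesssim M^{-1/2}\big(1+\sqrt{\chi/h}\big)\lesssim(Mh)^{-1/2}. \tag{A.3}
$$
Differencing again gives $\|D_iD_j\nu\|\lesssim(Mh^3)^{-1/2}\le\varepsilon_n$ on $\Theta$. By Lemma A1 and $\beta/h\le\varepsilon_n$, every ingredient of $Q^{(b)}$ and $H^{(b)}$ is within $\varepsilon_n$ of its bounded population counterpart. This proves (a).

For (b), let $E=Dg(\theta)-J(\theta)$, so that $\|E\|\le C\beta$. Then
$$
G^{(b)}(\theta)=\big[J(\theta)+E+D\nu_b\big]'\big[\lambda(\theta)+W(\theta)\nu_b+O(\|\nu_b\|^2)\big].
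$$
This equals $G(\theta)+A_\theta\nu_b+E'\lambda(\theta)$ plus a remainder of size at most
$$
C(\beta+\|D\nu_b\|+\|\nu_b\|)\|\nu_b\|\lesssim1/(m\sqrt h).
$$
Now use (A.1), $G(\theta)=H\Delta+O(r^2)$, and $\|\lambda(\theta)\|\le\delta+Cr$. The last inequality and (A.3) also give (c).

For (d), the functions $J(\cdot)$, $W(\cdot)$ and $\lambda(\cdot)$ are Lipschitz. Comparing the differences node by node gives $\|D\nu(\theta)-D\nu(\theta^\dagger)\|\lesssim\omega_M(r)/h$. Hence
$$
\|A_\theta\nu-A_{\theta^\dagger}\nu\|\lesssim rM^{-1/2}+\omega_M(r)+r(Mh)^{-1/2}+\delta\,\omega_M(r)/h.
$$
The first three terms are at most $CM^{-1/2}(\sqrt{r/h}+\varepsilon_n)$. The fourth is at most
$$
\delta M^{-1/2}\big(r/h+\sqrt{\chi/h}\,\sqrt{r/h}+(Mh^2)^{-1/2}\big),
$$
which satisfies the claimed bound because $r\le h$. ∎

## Appendix B: Proofs for the Main Results

**Proof of Proposition 1.** Work on $\mathcal E$. Let $\bar\rho$ denote a deterministic bound with $\bar\rho\lesssim\rho$. By (A.1), $\bar\rho\le\varepsilon_nh$.

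*Step 1: local contraction.* Assumption 1.iii gives $H\succeq(2/K)I$. Let $r_0\le1/K$ be a small constant. For $r\le r_0$, Lemma A3(a) shows that $P=[H^{(b)}(\theta)]^{-1}$ exists and satisfies $\|PH-I\|\le Cr+\varepsilon_n$.

For any $P$ with this property, let $\theta^+=\theta-\gamma PG^{(b)}(\theta)$. Parts (b) and (c) of Lemma A3 give
$$
\|\theta^+-\theta^\dagger-(1-\gamma)\Delta\|\le Cr^2+\varepsilon_nr+\bar\rho. \tag{B.1}
$$
If $r_0$ is small enough, it follows that
$$
\|\theta^+-\theta^\dagger\|\le(1-\gamma/2)r+\bar\rho\le r_0. \tag{B.2}
$$
In particular, the projection is inactive.

*Step 2: reaching the neighborhood.* Let $\bar Q=Q-Q(\theta^\dagger)$. We have $\bar Q(\theta)=\Delta'H\Delta/2+O(r^3)$ and $r^2\le K\bar Q(\theta)$. After reducing $r_0$ if necessary, (B.1) gives, for $r\le r_0$,
$$
\bar Q(\theta^+)\le(1-\gamma)^2\bar Q(\theta)+Cr^3+\varepsilon_n\le(1-\gamma/2)\bar Q(\theta)+\varepsilon_n .
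$$
Put $q_0=r_0^2/(2K)$. Suppose that, at some $b<B_0/2$, either the current point or the proposal has $\bar Q\le q_0$. By Lemma A3(a), the point selected has $\bar Q\le q_0+2\varepsilon_n$, so it lies within $r_0$ of $\theta^\dagger$. The last display then gives $\bar Q(\theta_{b+1})\le q_0$.

This property persists until $b=B_0/2$. Each proposal has $\bar Q\le q_0$ with probability at least some $p_0>0$, independently of the others. Thus $\|\theta_{B_0/2}-\theta^\dagger\|\le r_0$ outside an event of probability at most $(1-p_0)^{B_0/2}$.

*Step 3: localization.* Iterate (B.2) from $b=B_0/2$. Since $(1-\gamma/2)^{B_0/2}\le n^{-1/2}\le\rho$, we get $\|\theta_{B_0-1}-\theta^\dagger\|\lesssim\rho$. The matrix $P=P_{B_0-1}$ used from then on satisfies $\|PH-I\|\le\varepsilon_n$. So (B.2) continues to apply, which proves the first claim.

*Step 4: coupling.* For $b\ge B_0$, write $\Delta_b=\theta_b-\theta^\dagger$. Lemma A3(b)–(d) give $\|\bar\psi_b\|\lesssim\rho$ and
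$$
G^{(b)}(\theta_b)=H\cdot(\Delta_b-\bar\psi_b)+O(\delta\beta+\varepsilon_n\rho).
$$
Therefore
$$
\Delta_{b+1}=(1-\gamma)\Delta_b+\gamma\bar\psi_b+O(\delta\beta+\varepsilon_n\rho).
$$
Subtract the recursion for $\theta^\star_b$ and sum the geometric series. ∎

**Proof of Theorem 1.** Sums run over the retained draws. On the event of Proposition 1 the updates telescope:
$$
\Big\|\frac1B\sum_bG^{(b)}(\theta_b)\Big\|=\frac{\|P^{-1}(\theta_{B_0}-\theta_{B_0+B})\|}{\gamma B}\lesssim\frac\rho B\le\varepsilon_n\Big(\frac\kappa{\sqrt n}+\delta\beta\Big).
$$
Average Lemma A3(b) and use (A.2) to obtain
$$
H\cdot(\bar\theta-\theta^\dagger)=-\frac1B\sum_bA_{\theta_b}\nu_b+O\big(\delta\beta+\varepsilon_n\kappa/\sqrt n\big).
$$
Decompose
$$
A_{\theta_b}\nu_b=-H\bar\psi_{(n)}+(A_{\theta_b}-A_{\theta^\dagger})\nu_{(n)}+A_{\theta_b}(\nu_b-\nu_{(n)}).
$$
Since $\|\Delta_b\|\le\varepsilon_nh$, Lemma A3(d) with $M=n$ bounds the middle term by $\varepsilon_n\kappa/\sqrt n$.

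On the same event, the last term equals
$$
V_b=1\{\|\Delta_b\|\le h\}\,A_{\theta_b}(\nu_b-\nu_{(n)}).
$$
Given the data and everything drawn before batch $b$, the point $\theta_b$ is fixed and $\nu_b$ has mean $\nu_{(n)}$. So the $V_b$ are martingale differences.

On $\mathcal E$, Lemma A3(c) gives $\|V_b\|\lesssim\kappa/\sqrt m$. Off $\mathcal E$, boundedness of the moments gives $\|V_b\|\lesssim1/h\le n$. Since $\mathbb P(\mathcal E^c)\le n^{-4}$, it follows that $\mathbb E\|V_b\|^2\lesssim\kappa^2/m$. Hence
$$
\mathbb E\Big\|\frac1B\sum_bV_b\Big\|^2\lesssim\frac{\kappa^2}{mB}\le n^{-\eta}\,\frac{\kappa^2}n.
$$
Chebyshev's inequality proves the expansion.

For the rates, Minkowski's inequality and Assumption 1.i give
$$
\big(\operatorname{tr}\operatorname{var}D_jg(z,\theta^\dagger)\big)^{1/2}\le C\sum_{l=1}^L\frac{\sqrt{l^2h^2+\chi lh}}{lh}\le C\big(L+\sqrt{\chi L/h}\big).
$$
Thus $\mathbb E\|\psi\|^2\le C\kappa^2$ in case (a), and $\mathbb E\|\psi\|^2\le C(1+\delta^2L^3)$ in case (b). ∎

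**Proof of Theorem 2.** By Proposition 1 and (A.2), with probability tending to one and uniformly over the retained draws,
$$
f(\theta_b)=f(\theta^\dagger)+a'\Delta_b+O(\varepsilon_n\kappa/\sqrt n). \tag{B.3}
$$
Theorem 1 and Assumption 3 then give
$$
\sqrt n\,(\bar f-f(\theta^\dagger))/\sigma=\sqrt n\,a'\bar\psi_{(n)}/\sigma+o_p(1).
$$
Moreover,
$$
\frac{\sup_z|a'\psi(z)|}{\sigma\sqrt m}\lesssim\frac1{h\sqrt m}\le\varepsilon_n. \tag{B.4}
$$
As $m\le n$, Lindeberg's condition holds, and the first claim follows.

By (B.4) and Chebyshev's inequality, the sample variance of $a'\psi/\sigma$ tends to one in probability. Put
$$
U_b=\sqrt m\,a'(\bar\psi_b-\bar\psi_{(n)})/\sigma.
$$
Given the data, the $U_b$ are iid with mean zero and variance $1+o_p(1)$. By (B.4) they satisfy a conditional central limit theorem. Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance. On an enlarged space, we can therefore construct conditionally iid pairs $(U_b,Z_b)$ with $Z_b\sim\mathcal N(0,1)$ and $\mathbb E[(U_b-Z_b)^2\mid\text{data}]\overset p\to0$.

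Let $X_b=\sqrt m\,a'(\theta_b^\star-\theta^\dagger-\bar\psi_{(n)})/\sigma$. Then $X_{b+1}=(1-\gamma)X_b+\gamma U_b$, and $|X_{B_0}|\lesssim1$ with probability tending to one. Let $Y_b$ be the stationary Gaussian process with $Y_{b+1}=(1-\gamma)Y_b+\gamma Z_b$. Its variance is $\phi$. Young's convolution inequality gives
$$
\frac1B\sum_b(X_b-Y_b)^2\le\frac{2(X_{B_0}-Y_{B_0})^2}{\gamma B}+\frac2B\sum_b(U_b-Z_b)^2=o_p(1).
$$
By Proposition 1, (B.3) and Assumption 3, uniformly in $b$,
$$
\sqrt m\,\big[f(\theta_b)-f(\theta^\dagger)-a'\bar\psi_{(n)}\big]/\sigma=X_b+o_p(1).
$$

The ergodic theorem for $Y_b$ now shows that the empirical distribution of the left-hand side converges in probability to $\mathcal N(0,\phi)$ in the quadratic Wasserstein distance. Its mean, variance and quantiles converge accordingly. Hence $\sqrt n\,\mathrm{se}/\sigma\overset p\to1$, and the endpoints of $\mathrm{CI}$ are
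$$
\bar f\pm\frac\sigma{\sqrt n}\big(z_{1-\alpha/2}+o_p(1)\big),
$$
where $z_{1-\alpha/2}$ is the standard normal quantile. Coverage follows from the first claim. ∎

**Proof of Corollary 1.** Parts i and iv follow by substitution in Theorem 1 and (1). For part ii, $\sigma\ge c\kappa$ and $\sqrt n\,\delta\beta/\sigma\le C\sqrt{nh^{2s-1}}\to0$. For part iii, $\kappa\le C\log n$ and $\sqrt n\,\beta\to0$. In both cases Assumption 3 holds after enlarging $K$. ∎

## Appendix C: Proofs for the Examples

**Proof of Theorem 3.** Write $e=y-x'\theta^\dagger$ and $t=H^{-1}a$. Here $W=I$ and $\lambda=g(\theta^\dagger)$.

*Part i.* The indicator $1\{y\le x'\vartheta\}$ varies over $\|\vartheta-\theta\|\le r$ only if $|y-x'\theta|\le Kr$. This event has probability at most $2K^2r$, so Assumption 1.i holds with $\chi=1$ and a larger constant. The conditional distribution function of $y$ is $s$-smooth, and hence so is $g(\cdot)$, again with a larger constant.

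It remains to bound $\sigma$ from below. Up to an additive constant,
$$
-a'\psi=v_0(1\{e\le0\}-\tau)+(w'\lambda)\,h^{-1}\mathcal K_x(e/h),
$$
where
$$
\mathcal K_x(u)=\sum_{j=1}^dt_j\sum_{l=1}^L\pi_l\big(1\{u\le lx_j\}-1\{u\le-lx_j\}\big).
$$
The function $\mathcal K_x$ vanishes outside $[-LK,LK]$ and integrates to $t'x$. By the Cauchy–Schwarz inequality, $\int\mathcal K_x^2\ge(t'x)^2/(2LK)$.

The second term in $-a'\psi$ therefore has second moment at least $c\delta^2\,\mathbb Ev_1^2/h$. Its mean is bounded, and the first term is bounded. Thus $\sigma\ge c\delta/\sqrt h-C$.

Given $(x,w)$, each of the events $e>LKh$ and $e<-LKh$ has probability at least $c$. On these events $a'\psi$ takes two values that differ by $|v_0|$. So $\sigma^2\ge c\,\mathbb Ev_0^2$. Together, the two bounds give $\sigma\ge c(1+\delta/\sqrt h)$.

*Part ii.* Let $h_*=n^{-1/(2s-1)}$. Choose infinitely differentiable functions $\varphi_0,\varphi_1$, supported in $[-1/K,1/K]$ and integrating to zero, such that
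$$
\varphi_0(0)=0,\quad\int_{-\infty}^0\varphi_0=1,\qquad\varphi_1(0)=1,\quad\int_{-\infty}^0\varphi_1=0.
$$
Keep the distribution of $(x,w)$ unchanged. For a small constant $\epsilon>0$, define $\tilde F_n$ by the conditional density
$$
\tilde p=
\begin{cases}
p+\epsilon\,n^{-1/2}v_0\,\varphi_0(e)&\text{if }\delta h_*^{s-1}\le n^{-1/2},\\
p+\epsilon\,h_*^{s-1}v_1\,\varphi_1(e/h_*)&\text{otherwise.}
\end{cases}
$$
Both $v_0$ and $v_1$ are bounded, and $p\ge1/K$ on the support of the perturbation. For small $\epsilon$, $\tilde p$ is therefore a density that is $(s-1)$-smooth with constant $2K$.

The chi-squared divergence for one observation is at most $C\epsilon^2/n$ in both cases, because $h_*^{2s-1}=1/n$. Fix $\epsilon$ so that the total variation distance between the two $n$-fold products is at most $1/4$.

The new population moments satisfy $\sup\|\tilde g-g\|\le C\max(n^{-1/2},h_*^s)=Cn^{-1/2}$. Since the misfit is the minimum of $\|g\|$ over $\Theta$, it changes by at most this amount. The first two derivatives of $\tilde g-g$ are $O(n^{-1/2}+h_*^{s-2})$. Thus $\tilde Q-Q\to0$ in $C^2(\Theta)$, and any minimizer $\tilde\theta$ of $\tilde Q$ satisfies $\tilde\theta-\theta^\dagger\to0$.

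On a small fixed ball around $\theta^\dagger$, we have $\nabla^2\tilde Q\succeq I/K$. Outside that ball,
$$
\tilde Q(\theta)-\tilde Q(\tilde\theta)\ge\|\theta-\theta^\dagger\|^2/K-o(1).
$$
So Assumption 1.iii holds with constant $2K$, and $\tilde F_n\in\mathcal F(2K)$. The first-order condition gives
$$
\tilde\theta-\theta^\dagger=-(H^{-1}+o(1))\,\nabla\tilde Q(\theta^\dagger).
$$

In the first case, the Jacobian at $\theta^\dagger$ is unchanged and the moments move by $\epsilon n^{-1/2}\mathbb E[v_0w]$. In the second case, the moments at $\theta^\dagger$ are unchanged and the Jacobian moves by $\epsilon h_*^{s-1}\mathbb E[v_1wx']$. Using $J'\lambda=0$,
$$
t'\nabla\tilde Q(\theta^\dagger)=\epsilon\,n^{-1/2}\,\mathbb Ev_0^2\qquad\text{or}\qquad t'\nabla\tilde Q(\theta^\dagger)=\epsilon\,\delta h_*^{s-1}\,\mathbb Ev_1^2,
$$
respectively. In both cases $\|\nabla\tilde Q(\theta^\dagger)\|\le Cr_n$. Hence $|a'(\tilde\theta-\theta^\dagger)|\ge2c\,r_n$ for some $c>0$.

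An estimator cannot be at distance less than $c\,r_n$ from both values. Its two error probabilities therefore sum to at least $1-1/4$, which gives the bound $3/8$. An interval with the stated coverage contains both values with $F_n$-probability at least $1-\tfrac14-\tfrac14-\tfrac14$.

*Part iii.* Put $\zeta=(\delta^2/n)^{1/3}$. Then $\sqrt n\,\zeta\to\infty$ and $\delta\sqrt{\zeta/n}=\zeta^2$. Let $Q_n=\|g_n\|^2/2$ and
$$
Z_n(\theta)=\lambda'[\nu_{(n)}(\theta)-\nu_{(n)}(\theta^\dagger)].
$$

For a VC-subgraph class with envelope $U$, the expected supremum of the centered sample mean is at most $C(\mathbb EU^2/n)^{1/2}$, with $C$ depending only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Applied to the half-space indicators here, this gives $\sup\|\nu_{(n)}\|=O_p(n^{-1/2})$. With the envelope $K\delta\,1\{|e|\le K\epsilon\zeta\}$, it also gives, for $\epsilon\in(0,1)$,
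$$
\mathbb E\sup_{\|\theta-\theta^\dagger\|\le\epsilon\zeta}|Z_n(\theta)|\le C\sqrt\epsilon\,\zeta^2. \tag{C.1}
$$
Expanding the square, uniformly over $\|\theta-\theta^\dagger\|\le\zeta$,
$$
Q_n(\theta)-Q_n(\theta^\dagger)=\bar Q(\theta)+Z_n(\theta)+O_p(\zeta n^{-1/2}+n^{-1}). \tag{C.2}
$$
The remainder is $o_p(\zeta^2)$.

Consider $\theta_1=\theta^\dagger+\zeta t/\|t\|$, for which $\bar Q(\theta_1)\le C\zeta^2$. Non-degeneracy and the boundedness of $x$ give
$$
\operatorname{var}Z_n(\theta_1)\ge\frac{c\,\zeta\,\mathbb E[(w'\lambda)^2|t'x|]-C\delta^2\zeta^2}{n}\ge c\,\zeta^4.
$$
The summands of $Z_n(\theta_1)$ are $O(\delta/n)=o(\zeta^2)$, so its standardized version is asymptotically normal. By (C.2), there is $p_1>0$ such that $Q_n(\theta_1)-Q_n(\theta^\dagger)\le-\zeta^2$ with probability at least $p_1-o(1)$.

By (C.1), (C.2) and $\bar Q\ge0$, we can choose $\epsilon$ so that $Q_n(\theta)-Q_n(\theta^\dagger)>-\zeta^2$ throughout the ball of radius $\epsilon\zeta$, with probability at least $1-p_1/2-o(1)$. When both events occur, no minimizer lies in that ball. ∎

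**Proof of Corollary 2.** Averaging over simulations preserves the first two bounds in Assumption 1.i. Conditioning on $o$ gives
$$
\operatorname{tr}\operatorname{var}[g(z,\theta)-g(z,\tilde\theta)]\le C\big(\|\theta-\tilde\theta\|^2+\|\theta-\tilde\theta\|/S\big).
$$
So we may take $\chi=1/S$, and $\kappa$ is bounded.

The simulation error $g(z,\cdot)-\bar q(o,\cdot)$ has mean square $O(1/S)$. Its increments over a distance $r$ have mean square $O(r/S)$. By Minkowski's inequality, its finite difference has mean square $O(L/(hS))=O(L^3/S)$.

The proof of Lemma A1, applied for each $o$, gives $\|D\bar q(o,\theta^\dagger)-\partial_\theta\bar q(o,\theta^\dagger)\|\le C/n$. Therefore
$$
\mathbb E\|\psi-\psi_\infty\|^2\le C\big(L^3/S+n^{-2}\big)\to0.
$$
Both influence functions have mean zero, so Theorem 1 and the central limit theorem give the stated limit. If $\operatorname{var}(a'\psi_\infty)>0$, then $\sigma$ is bounded away from zero, and Corollary 1.iii applies. ∎
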